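# One Tree for All Norms: Bicriteria Approximations for Hierarchical Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchical clustering with a constant-factor guarantee is usually built for one objective, such as $k$-center, $k$-median, or $k$-means. We study how much of it can be fixed before the objective is known. Our main result is that every finite weighted metric space has a single dominating ultrametric with the following property. Any set of $k$ centers can be augmented with at most $\varepsilon k$ more so that, for all but a $\delta$ fraction of the weight, the distance to the centers is stretched by a factor of $O((\varepsilon\delta)^{-2})$. Every monotone symmetric norm of the full vector of distances obeys the same bound. The construction is deterministic and takes polynomial time.

We give two applications. First, one leaf ordering serves all such norms: each norm has a dendrogram over that ordering which, for every $k$, comes within a factor of $O(\varepsilon^{-2})$ of the optimal $k$-clustering using at most $(1+\varepsilon)k$ clusters. Second, one binary tree serves all such norms within a constant factor using $O(k\log\log W)$ clusters, where the weights are positive integers with sum $W$. We show that the extra clusters, a polynomial dependence on $1/\varepsilon$, and the factor $\log\log W$ are all necessary.

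## 1 Introduction

Plaxton [21] proved that every metric space has a hierarchical clustering whose $k$-median cost is within a constant factor of optimal for every $k$. Such a hierarchy lets an analyst postpone the choice of the number of clusters. It does not let the analyst postpone the choice of objective: the method applies to any fixed power of the distances, but each power yields its own tree and its own leaf ordering. In this paper we show that, at the price of some extra clusters, both choices can be postponed. We first review the relevant problems and prior work, and then state our questions and results in Section 1.5.

### 1.1 Preliminaries

We work with a metric $d$ on a set $U$ of $n\ge 2$ points. Each point $x$ has a positive integer *weight* $w(x)$. We write $w(X)$ for the total weight of a set $X$, and $W$ for $w(U)$. If $P$ is a condition on a point $x$, then $w\{P\}$ is the total weight of the points satisfying it. We let $d(x,S)=\min_{s\in S}d(x,s)$, and we let $B(x,r)$ be the closed ball of radius $r$ about $x$. An *index* is an element of $\{1,\dots,n\}$. Logarithms are base 2. All of our algorithms are deterministic, and running times are measured against the bit length of the input.

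An *objective* is a norm $f$ on $\mathbf R^W$ that is invariant under permutations of the coordinates and is monotone on nonnegative vectors. For a nonnegative function $h$ on $U$, we write $f(h)$ for the norm of the vector containing $w(x)$ copies of $h(x)$ for each point $x$. For an integer $z\ge0$, we write $f^{z}(h)$ for the norm of the same vector after its $z$ largest entries (all entries, if $z\ge W$) are set to zero. Thus $f^z$ discards $z$ *outliers*.

An *assignment* is a map $\sigma:U\to U$. Its *centers* are the points in its range, and its *clusters* are their preimages. For any positive integer $k$, let

$$
\begin{aligned}
\mathit{cost}_f(\sigma) &= f\bigl(d(\cdot,\sigma(\cdot))\bigr),\\
\mathit{opt}_k(f) &= \min_{S\subseteq U,\ 1\le |S|\le k} f\bigl(d(\cdot,S)\bigr).
\end{aligned}
$$

The norms $\ell_1$, $\ell_2$, and $\ell_\infty$ give the $k$-median, (square root of the) $k$-means, and $k$-center objectives. Another example is the *top-$t$* norm, which sums the $t$ largest entries. Remark: Centers from a larger ambient space can be moved to their nearest points of $U$. This at most doubles the distance from any point to the centers.

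An *ultrametric* is a metric $u$ with $u(x,z)\le\max(u(x,y),u(y,z))$ for all $x$, $y$, and $z$. It *dominates* $d$ if $u\ge d$.

### 1.2 Hierarchical location problems

Following [21], a *hierarchical ordering* is a sequence of assignments $\sigma_1,\dots,\sigma_n$ in which $\sigma_n$ is the identity and $\sigma_k$ arises from $\sigma_{k+1}$ by handing the whole cluster of one center to another center. It can be drawn as a *dendrogram*, which records a binary tree, an order of the merges, and a left-to-right *leaf ordering*. We identify each node of a binary tree with its set of leaves. A *pruning* is a set of nodes that partitions $U$. An *interval* of a leaf ordering is a set of consecutive points. Every horizontal cut of a dendrogram is a pruning, and every pruning consists of intervals.

Dasgupta and Long [10] construct a hierarchy that is within a constant factor of the $k$-center optimum for all $k$. Plaxton [21], building on the incremental algorithm of Mettu and Plaxton [20], does the same for $k$-median and $k$-means. Lin *et al.* [18] give a general framework with better constants, and Arutyunova and Röglin [2] determine the best possible constants for the radius and diameter objectives. These results use exactly $k$ clusters, and each builds its hierarchy with the objective in hand.

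### 1.3 Simultaneous approximation

For an objective given in advance by a suitable oracle, Chakrabarty and Swamy [4] compute $k$ centers of cost $O(\mathit{opt}_k(f))$. In general, however, no set of $k$ centers is good for all objectives at once. For unit weights, $O(k\log n)$ centers suffice, and the logarithmic factor is needed; see Kumar and Kleinberg [17], Goel and Meyerson [14], Golovin *et al.* [15], and the recent discussion in [22]. Hence a single hierarchical ordering cannot serve all objectives without a logarithmic increase in the number of clusters.

### 1.4 Tree embeddings

Location problems are easy in ultrametrics. Draganov *et al.* [11], extending an algorithm of Cohen-Addad *et al.* [9], obtain optimal hierarchies for $k$-center, $k$-median, and $k$-means in any ultrametric. They propose fitting one ultrametric to the data and then exploring many objectives on it. Their guarantees concern the fitted distances, so it remains to find an ultrametric that is faithful to the original ones.

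The usual tool is a random dominating ultrametric, introduced by Bartal [3]. The best possible expected stretch is $\Theta(\log n)$, attained by Fakcharoenphol *et al.* [12]. This bound controls the expected $\ell_1$ cost of a fixed solution, but it does not control norms such as $\ell_2$ or $\ell_\infty$. Abraham *et al.* [1] construct one ultrametric with constant stretch on all but a small constant fraction of the pairs. The pairs joining points to their centers, however, are only an $O(1/n)$ fraction of all pairs. In doubling metrics, Cohen-Addad *et al.* [8] repair the bad cuts of a random decomposition with a few additional centers. We use additional centers for the same purpose, but our decomposition is deterministic, applies to any metric, and is fixed for all solutions.

### 1.5 Hierarchies for all objectives

Since a whole dendrogram cannot be shared cheaply among the objectives, we ask whether its parts can.

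**Question 1.1** *Does every weighted metric space have one leaf ordering such that, for every objective and every $k$, some partition into about $k$ intervals has cost $O(\mathit{opt}_k(f))$?*

**Question 1.2** *If the binary tree is also fixed, so that only the merge order and the centers may depend on the objective, how many clusters are needed to reach cost $O(\mathit{opt}_k(f))$?*

Both answers follow from Theorem 1, our main result. For $\varepsilon,\delta\in(0,1]$, it provides a dominating ultrametric $u$ and a constant $C=O((\varepsilon\delta)^{-2})$ such that every nonempty set of centers $S$ has a superset $S'$ of size at most $(1+\varepsilon)|S|$ with

$$
w\{u(x,S')>C\cdot\max(r,d(x,S))\}\ \le\ \delta\cdot w\{d(x,S)>r\}\qquad\text{for all } r\ge 0. \tag{1}
$$

The case $r=0$ says that all but a $\delta$ fraction of the weight has stretch at most $C$. The other values of $r$ keep the exceptional points from dominating any objective. The ultrametric depends on $d$, $w$, $\varepsilon$, and $\delta$, but not on $S$, its size, or the objective.

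Theorem 2 answers Question 1.1 in the affirmative, with $(1+\varepsilon)k$ intervals and approximation factor $O(\varepsilon^{-2})$. It also handles outliers, with factor $O((\varepsilon\delta)^{-2})$, if their number may grow by a factor of $1+\delta$. Theorem 4 shows that the factor must be $\Omega(\varepsilon^{-1/4})$, and that no constant is possible with exactly $k$ intervals. Theorems 3 and 5 answer Question 1.2: the number of clusters must grow by a factor of $\Theta(\log\log W)$ in the worst case. For unit weights, this replaces the factor $\log n$ of Section 1.3 by $\log\log n$. Our constants are large, and we have not tried to optimize them.

### 1.6 Outline of the remainder of the paper

Section 2 proves a partition lemma for graphs with ordered vertices. Section 3 applies it to points ordered by density, which yields a partition for one distance scale. Section 4 stacks these partitions and proves Theorem 1. The extra centers at each scale are charged to centers of $S$ that coalesce at that scale, so their total does not depend on the number of scales. Sections 5 and 6 construct the leaf ordering and the binary tree. Section 7 gives the lower bounds.

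## 2 A Partition Lemma for Ordered Graphs

In this section, $G$ is a finite graph with linearly ordered vertices, and $K\ge2$ is an integer. A *prefix* is an initial segment of the vertex order. A *block* of a prefix is the vertex set of a connected component of the subgraph that the prefix induces. Any two blocks, of the same prefix or not, are nested or disjoint. A block is *small* if it has fewer than $K$ vertices, and *large* otherwise.

We seek one partition that keeps every small block whole and cuts every large block sparsely. The proof adapts the familiar layering partition; see, for example, [6].

**Lemma 2.1** *In polynomial time we can partition the vertices of $G$ so that the following hold.*

*(i) Two vertices in the same part are at distance at most $6K-6$ in $G$.*

*(ii) Every small block lies in one part.*

*(iii) Let $A$ be a nonempty subset of a large block $Z$, and let $Z_A$ be the set of vertices of $Z$ within distance $3K$ of $A$ in $G$. Then $A$ meets at most $3|Z_A|/K$ parts.*

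*Proof:* Insert the vertices in order, and join each new vertex by one edge of $G$ to each current component in which it has a neighbor. The result is a spanning forest in which every block is connected. Root each tree of the forest arbitrarily. We count a vertex among its own ancestors.

The *anchor* of a vertex at depth $h$ is its ancestor at depth $K\cdot\max(\lfloor h/K\rfloor-1,0)$. The anchor is at most $2K-1$ levels above the vertex. Unless it is a root, it is at least $K$ levels above the vertex.

The *leader* of $v$ is the first vertex of the maximal small block containing $v$, or $v$ itself if no small block contains $v$. It is within distance $K-2$ of $v$. Put two vertices in the same part when their leaders have the same anchor. Each vertex is within distance $3K-3$ of that anchor, which proves (i). The vertices of a small block share a leader, which proves (ii).

For (iii), note that a small block meeting $Z$ is contained in $Z$, so the leaders of the vertices of $A$ lie in $Z$. Let $z$ be the vertex of $Z$ of least depth. Every vertex of $Z$ is a descendant of $z$, and the path to it from $z$ stays in $Z$. Take $v$ in $A$, with leader $y$, and let $c$ be the anchor of $y$. Both $c$ and $z$ are ancestors of $y$, so there are two cases.

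Suppose first that $c$ is an ancestor of $z$. Then $c$ is at most $2K-1$ levels above $z$, and its depth is a multiple of $K$. At most two vertices fit this description.

Otherwise $c$ is a proper descendant of $z$, and so is not a root. Consider the first $K$ vertices on the path from $c$ down to $y$. They lie in $Z$ and are within distance $3K$ of $v$, so they lie in $Z_A$. For each of them, $c$ is the nearest ancestor whose depth is a multiple of $K$. Hence distinct anchors receive disjoint sets of $K$ vertices.

It follows that $A$ meets at most $2+|Z_A|/K$ parts. Since $Z$ is connected, has at least $K$ vertices, and meets $A$, we have $|Z_A|\ge K$. This proves (iii). ■

## 3 A Partition for a Single Scale

In this section, $X$ is any finite metric space with positive weights. We fix $\rho>0$, $\delta\in(0,1]$, and an integer $K\ge18/\delta$. A point of a set $Y\subseteq X$ is *crowded* if another point of $Y$ is within distance $43K\rho$ of it.

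**Lemma 3.1** *In polynomial time we can partition $X$ into parts of diameter at most $84K\rho$ so that the following holds for every nonempty $Y\subseteq X$. Let $\kappa$ be the number of crowded points of $Y$, and let*

$$m=w\{\rho<d(x,Y)\le 43K\rho\}.$$

*Then we can find, in polynomial time, a set $E$ of at most $9\kappa/(K\delta)$ parts such that*

$$w\{d(x,Y)\le\rho,\text{ and the part of $x$ neither meets $Y$ nor belongs to $E$}\}\ \le\ \delta m. \tag{2}$$

### 3.1 Algorithm

Define the *density* of $x$ as $D(x)=w(B(x,2\rho))$. Scan the points in nonincreasing order of density, and add a point to a set $N$ if its distance from every point already in $N$ exceeds $6\rho$. Let $\varphi(x)$ be the first point of $N$ within distance $6\rho$ of $x$. This point is scanned no later than $x$, so

$$D(\varphi(x))\ge D(x). \tag{3}$$

Let $G$ be the graph on $N$ that joins two points when their distance is at most $14\rho$, with the vertices in scan order. For every $\tau$, the set $N_\tau=\{c\in N\mid D(c)\ge\tau\}$ is a prefix. Apply Lemma 2.1 to $G$, and put $x$ and $x'$ in the same part of $X$ when $\varphi(x)$ and $\varphi(x')$ are in the same part of $N$. By Lemma 2.1(i), each part has diameter at most $14\rho(6K-6)+12\rho\le84K\rho$.

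Remark: Greedy selection of heavy balls is used by Charikar *et al.* [5] and by Mettu and Plaxton [20]. The blocks of $G$ are a discrete version of Hartigan's density cluster tree [16].

### 3.2 Analysis

Fix $Y$. A point $y$ in $Y$ *hits* a point $c$ in $N$ if $d(y,c)\le3\rho$. Each $y$ hits at most one point of $N$. Call $c$ *vacant* if $3\rho<d(c,Y)\le(43K-2)\rho$. The balls $B(c,2\rho)$ for $c$ in $N$ are disjoint, and if $c$ is vacant then every point of its ball is counted in $m$. Therefore

$$\sum_{c\text{ vacant}}D(c)\ \le\ m. \tag{4}$$

For $y$ in $Y$, let $B_y=B(y,\rho)$ and $b(y)=w(B_y)$. Call $y$ *split* if $B_y$ meets more than one part.

**Lemma 3.2** *If $y$ is split and $\tau\le b(y)$, then $\varphi(B_y)$ is contained in a large block of $N_\tau$.*

*Proof:* For $x$ in $B_y$ we have $B(x,2\rho)\supseteq B_y$, so $\varphi(x)$ belongs to $N_\tau$ by Equation 3. The points of $\varphi(B_y)$ are within distance $7\rho$ of $y$, so they form a clique in $G$ and lie in one block of $N_\tau$. This block meets more than one part, so it is large by Lemma 2.1(ii). ■

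The next lemma shows that we can afford to abandon the split points that are not crowded.

**Lemma 3.3** *The sum of $b(y)$ over all split points $y$ that are not crowded is at most $\delta m/2$.*

*Proof:* Let $y$ be such a point. By Lemma 3.2, the prefix $N_{b(y)}$ contains $K$ vertices within distance $K-1$ of $\varphi(y)$ in $G$. Their metric distance from $y$ is at most $14K\rho$, and so their distance from every other point of $Y$ exceeds $29K\rho$. Thus the sets chosen for different points $y$ are disjoint, and at least $K-1$ vertices in each set are vacant. Each vertex chosen for $y$ has density at least $b(y)$. By Equation 4, the sum in question is at most $m/(K-1)\le\delta m/2$. ■

If $\kappa=0$, let $E$ be empty. Otherwise let $\tau=\delta m/(2\kappa)$, and call $y$ *critical* if it is split, crowded, and has $b(y)\ge\tau$. Let $E$ consist of the parts that meet $B_y$ for some critical $y$.

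**Lemma 3.4** *We have $|E|\le9\kappa/(K\delta)$.*

*Proof:* Assume that $\kappa>0$. Let $A$ be the union of the sets $\varphi(B_y)$ over the critical points $y$, and let $H$ be the set of vertices of $N_\tau$ within distance $3K$ of $A$ in $G$. By Lemma 3.2, every block of $N_\tau$ that meets $A$ is large. These blocks are disjoint, so applying Lemma 2.1(iii) to each gives $|E|\le3|H|/K$.

Each $c$ in $H$ is within metric distance $(42K+7)\rho$ of a crowded point $y$. If $y'$ hits $c$, then $d(y,y')\le(42K+10)\rho\le43K\rho$, so $y'$ is crowded, whether or not it equals $y$. Hence at most $\kappa$ vertices of $H$ are hit.

The other vertices of $H$ are vacant, and their densities are positive and at least $\tau$. By Equation 4, there are none if $m=0$, and at most $m/\tau=2\kappa/\delta$ otherwise. Thus $|H|\le3\kappa/\delta$. ■

We can now finish the proof of Lemma 3.1. A point counted on the left side of Equation 2 belongs to $B_y$ for some $y$ that is split but not critical. Those $y$ that are not crowded contribute at most $\delta m/2$, by Lemma 3.3. The crowded ones, if any, contribute at most $\kappa\tau=\delta m/2$.

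## 4 An Ultrametric for All Sets of Centers

**Theorem 1** *Let $\varepsilon,\delta\in(0,1]$ and $C=(345\lceil18/(\varepsilon\delta)\rceil)^2$. In polynomial time we can compute an ultrametric $u$ dominating $d$ with the following property. Every nonempty $S\subseteq U$ has a superset $S'\subseteq U$, computable in polynomial time, such that $|S'|\le(1+\varepsilon)|S|$ and, for all $r\ge0$,*

$$w\{u(x,S')>C\cdot\max(r,d(x,S))\}\ \le\ \delta\cdot w\{d(x,S)>r\}.$$

### 4.1 Algorithm

Let $K=\lceil18/(\varepsilon\delta)\rceil$, let $r_0$ be the least distance between distinct points, and let $r_{j+1}=345Kr_j$. Thus $r_{j+2}=Cr_j$. We build successively coarser partitions $P_0,P_1,\dots$ of $U$ into *cells*, such that each cell of $P_j$ has diameter at most $r_j$. The cells of $P_0$ are the singletons.

Given $P_j$, choose a representative point in each cell, and give it the weight of the whole cell. Let $\pi_j(x)$ be the representative of the cell of $x$. Apply Lemma 3.1 to the representatives with $\rho=4r_j$. Form $P_{j+1}$ by merging the cells whose representatives share a part. The new cells have diameter at most $336Kr_j+2r_j\le r_{j+1}$.

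Stop at the first $J$ with $P_J=\{U\}$. Once $r_j$ reaches the diameter of $U$, the set $N$ of Section 3.1 is a single point and all cells merge. So $J$ is polynomially bounded.

For $x\ne y$, let $u(x,y)=r_j$, where $j$ is least such that $x$ and $y$ share a cell of $P_j$. Since the partitions are nested, $u$ is an ultrametric. The diameter bound shows that it dominates $d$.

### 4.2 Analysis

Fix $S$, and let $q_j=(172K+2)r_j$. Let $S_0=S$, and let $S_{j+1}$ be a maximal subset of $S_j$ whose pairwise distances exceed $2q_j$. Since $r_j+2q_j\le r_{j+1}$, induction gives

$$d(s,S_j)\le r_j\qquad\text{for all } s\in S. \tag{5}$$

For $j<J$, let $Y_j=\pi_j(S_j)$. Let $\kappa_j$, $m_j$, and $E_j$ be the objects that Lemma 3.1 associates with $Y_j$ in round $j$. In this round, $43K\rho=172Kr_j$. We obtain $S'$ by adding to $S$ one point from each part in each of the sets $E_j$.

**Lemma 4.1** *We have $|S'|\le(1+\varepsilon)|S|$.*

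*Proof:* Let $R_j$ be the set of points of $S_j$ that have another point of $S_j$ within distance $q_j$. Every crowded point of $Y_j$ is the image under $\pi_j$ of a point of $R_j$, so $\kappa_j\le|R_j|$.

Each point of $R_j\cap S_{j+1}$ has a neighbor in $S_j$ within distance $q_j$. Because distances in $S_{j+1}$ exceed $2q_j$, these neighbors are distinct and lie outside $S_{j+1}$. The remaining points of $R_j$ themselves lie in $S_j\setminus S_{j+1}$. Hence $|R_j|\le2(|S_j|-|S_{j+1}|)$, and

$$
\sum_{j<J}|E_j|\ \le\ \frac{9}{K\delta}\sum_{j<J}\kappa_j\ \le\ \frac{18}{K\delta}\,|S|\ \le\ \varepsilon|S|.
$$

(The first step uses Lemma 3.1. The second uses the telescoping bound on $|R_j|$, and the third uses the choice of $K$.) ■

**Lemma 4.2** *For every $j\ge0$,*

$$w\{d(x,S)\le r_j\text{ and }u(x,S')>r_{j+1}\}\ \le\ \delta\cdot w\{r_j<d(x,S)\le r_{j+1}\}.$$

*Proof:* The left side is zero for $j\ge J$, so let $j<J$. By Equation 5 and the diameter bound for $P_j$,

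$$d(x,S)\le r_j\quad\text{implies}\quad d(\pi_j(x),Y_j)\le4r_j. \tag{6}$$

If the part of $\pi_j(x)$ meets $Y_j$ or belongs to $E_j$, then the cell of $x$ in $P_{j+1}$ contains a point of $S'$, and so $u(x,S')\le r_{j+1}$. By Lemma 3.1, the left side is therefore at most $\delta m_j$.

Now $m_j$ is the weight of the points $x$ of $U$ with $4r_j<d(\pi_j(x),Y_j)\le172Kr_j$. Such a point has $d(x,S)>r_j$ by Equation 6, and it has $d(x,S)\le(172K+2)r_j\le r_{j+1}$. ■

To prove Theorem 1, fix $r\ge0$ and consider a point $x$ with $u(x,S')>C\cdot\max(r,d(x,S))$. Then $x$ is not in $S$, so $d(x,S)\ge r_0$ and $u(x,S')>r_2$. Hence $u(x,S')=r_{j+2}=Cr_j$ for some $j\ge1$, and $r_j>\max(r,d(x,S))$. It follows that $x$ is counted on the left side of Lemma 4.2 for some $j$ with $r_j>r$. Sum the lemma over all such $j$. The sets on the right side are disjoint, and their points satisfy $d(x,S)>r$. Together with Lemma 4.1, this proves the theorem.

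### 4.3 Norms and Outliers

A point with $u(x,S')>Cr$ either has $d(x,S)>r$ or is counted on the left side of Equation 1. Thus, for all $r\ge0$,

$$w\{u(x,S')>Cr\}\ \le\ (1+\delta)\cdot w\{d(x,S)>r\}. \tag{7}$$

The following elementary lemma converts such a tail bound into a bound for every objective.

**Lemma 4.3** *Let $\lambda\ge1$, and let $g$ and $h$ be nonnegative functions on $U$ with $w\{g(x)>Cr\}\le\lambda\cdot w\{h(x)>r\}$ for all $r\ge0$. Then for every objective $f$ and integer $z\ge0$,*

$$f^{\lfloor\lambda z\rfloor}(g)\ \le\ \lceil\lambda\rceil\, C\cdot f^{z}(h).$$

*Proof:* See Appendix A. ■

Remark: We cannot take $\delta=0$ in Equation 1. If $\varepsilon<1$, singleton sets $S$ would then force $u\le Cd$. On the points $1,\dots,n$ of a line, this gives $n-1\le u(1,n)\le C$.

Remark: The results of [21] allow the relaxed triangle inequality $d(x,z)\le\alpha(d(x,y)+d(y,z))$ for a constant $\alpha\ge1$, and so do ours. A lemma of Frink [13] states that if a symmetric, positive distance function $d_1$ satisfies $d_1(x,z)\le2\max(d_1(x,y),d_1(y,z))$, then its shortest-path metric $d_2$ satisfies $d_1/4\le d_2\le d_1$. This applies to $d_1=d^{1/q}$ with $q=\lceil\log 2\alpha\rceil$. If $u$ is the ultrametric of Theorem 1 for $d_2$, then $(4u)^q$ dominates $d$ and satisfies Equation 1 with constant $(4C)^q$. Sections 5 and 6 make no further use of the triangle inequality for $d$.

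## 5 A Leaf Ordering for All Objectives

**Theorem 2** *Let $\varepsilon$, $\delta$, and $C$ be as in Theorem 1. In polynomial time we can compute a leaf ordering with the following properties.*

*(a) For every objective $f$, there is a hierarchical ordering $\sigma_1,\dots,\sigma_n$, all of whose clusters are intervals, such that for every index $k$,*

$$\mathit{cost}_f(\sigma_{k'})\le8C\cdot\mathit{opt}_k(f),\qquad\text{where } k'=\min(n,\lfloor(1+\varepsilon)k\rfloor).$$

*It can be computed in polynomial time if $f$ is $\ell_\infty$, or $\ell_p$ for a fixed integer $p$.*

*(b) For every nonempty $S\subseteq U$, there is an assignment $\sigma$ with at most $(1+\varepsilon)|S|$ clusters, all of them intervals, such that for every objective $f$ and integer $z\ge0$,*

$$f^{\lfloor(1+\delta)z\rfloor}\bigl(d(\cdot,\sigma(\cdot))\bigr)\ \le\ 2C\cdot f^z\bigl(d(\cdot,S)\bigr).$$

If only part (a) is needed, we may take $\delta=1$, so that $C=O(\varepsilon^{-2})$.

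List the points so that every cell of every partition $P_j$ is an interval. A *gap* is a position between two adjacent points, and its *height* is their distance in $u$. For $x\ne y$, the distance $u(x,y)$ equals the greatest height of a gap between them. It is no larger by the ultrametric inequality, and it is no smaller because a cell containing $x$ and $y$ contains every point in between. When comparing gaps, we break ties in height by position.

For a nonempty set of points $T$, let $\Gamma(T)$ contain the highest gap between each two consecutive points of $T$. Cutting at these gaps yields $|T|$ intervals, each containing one point of $T$. Let $\sigma_T$ assign each interval to that point.

**Lemma 5.1** *For every point $x$, we have $u(x,\sigma_T(x))=u(x,T)$. If $T\subseteq T'$, then $\Gamma(T)\subseteq\Gamma(T')$.*

*Proof:* The distance $u(x,y)$ does not decrease as $y$ moves away from $x$ in either direction. This proves the first claim unless $x$ lies strictly between two consecutive points $s$ and $t$ of $T$. In that case, say $\sigma_T(x)=s$. The highest gap between $s$ and $t$ then lies between $x$ and $t$, so $u(x,t)=u(s,t)\ge u(x,s)$.

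For the second claim, the highest gap between $s$ and $t$ lies between two consecutive points of $T'$ in the range from $s$ to $t$, and it is also the highest gap between those. ■

The next two lemmas are ultrametric versions of the nesting and doubling arguments of Chrobak *et al.* [7] and Lin *et al.* [18].

**Lemma 5.2** *For nonempty sets of points $S$ and $A$, there is a nonempty $T\subseteq A$ with $|T|\le|S|$ such that $u(x,T)\le\max(u(x,S),u(x,A))$ for every point $x$.*

*Proof:* For each $s$ in $S$, put into $T$ a point of $A$ nearest to $s$ in $u$. If $s$ is a point of $S$ nearest to $x$, then $u(x,T)\le\max(u(x,s),u(s,A))$, and $u(s,A)\le\max(u(x,s),u(x,A))$. ■

**Lemma 5.3** *Fix an objective $f$, and let $c_k$ be the minimum of $f(u(\cdot,S))$ over sets with $1\le|S|\le k$. There are sets $T_1\subset\dots\subset T_n=U$ with $|T_k|=k$ and $f(u(\cdot,T_k))\le4c_k$ for every index $k$.*

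*Proof:* See Appendix B. ■

We now prove Theorem 2. For (b), take $\sigma=\sigma_{S'}$. Since $u$ dominates $d$, Lemma 5.1 gives $d(x,\sigma(x))\le u(x,S')$. The claim follows from Equation 7 and Lemma 4.3.

For (a), let $\sigma_k=\sigma_{T_k}$ for the sets of Lemma 5.3. By Lemma 5.1, the set $\Gamma(T_k)$ is $\Gamma(T_{k+1})$ with one gap removed. So two adjacent intervals merge and keep one of their two centers, and we have a hierarchical ordering. If $S$ attains $\mathit{opt}_k(f)$, then

$$
\mathit{cost}_f(\sigma_{k'})\ \le\ f(u(\cdot,T_{k'}))\ \le\ 4f(u(\cdot,S'))\ \le\ 8C\cdot\mathit{opt}_k(f).
$$

(The first step uses domination and Lemma 5.1. The second uses Lemma 5.3 and $|S'|\le k'$. The third uses Equation 7 and Lemma 4.3.)

The construction in Appendix B needs only sets attaining the values $c_k$. By Lemma 5.1, these come from best partitions into at most $k$ intervals with one center each. For $\ell_p$ and $\ell_\infty$, dynamic programming along the ordering finds such partitions in polynomial time. This completes the proof of Theorem 2.

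Remark: The extra intervals do not require extra facilities. If each interval of $\sigma_{S'}$ is served by the point of $S$ nearest to its center, then $x$ travels at most $2u(x,S')+d(x,S)$. Every objective is then within a factor of $4C+1$ of its value for $S$, and any opening costs or constraints on $S$ are unaffected.

## 6 A Binary Tree for All Objectives

A pruning is more restrictive than a partition into intervals, because a node can be split only after all of its ancestors have been split. In this section we arrange the gaps in a binary tree so that this overhead is small for every objective. Let $L=\lceil\log W\rceil+2$.

**Theorem 3** *In polynomial time we can compute a binary tree with leaf set $U$ that has the following property. For every objective $f$ and index $k$, there is a pruning with at most $8k(2\log L+15)$ clusters such that assigning each cluster to a suitable one of its points has cost $O(\mathit{opt}_k(f))$. The hidden constant is absolute. For fixed $f$, the prunings refine one another as $k$ increases, so they are horizontal cuts of one dendrogram.*

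### 6.1 Algorithm

Use the ultrametric of Section 4 with $\varepsilon=\delta=1$, and the leaf ordering of Section 5. Call the $L$ numbers $0,1,2,4,\dots,2^{\lceil\log W\rceil}$ *budgets*.

For each integer $i$ with $0\le i\le\lceil\log n\rceil+1$, we form a set $A_i$ of candidate centers. For each budget $\mu$, find the least $j$ such that the $2^i$ heaviest cells of $P_j$ (or all cells, if there are fewer) leave out weight at most $\mu$. Add one point from each of these cells to $A_i$. Then $|A_i|\le2^iL$, and $A_i=U$ when $2^i\ge n$.

Give each gap *mass* $4^{-i}$, where $i$ is least such that the gap belongs to $\Gamma(A_i)$. The mass of an interval is the total mass of the gaps inside it. Starting from $U$, split each interval that has at least two points at a weighted median gap. Each child then has at most half the mass of its parent. This defines the tree.

Remark: Taking a union over geometrically spaced budgets is the device behind the $O(k\log n)$ bound of [14, 17]. The splitting rule is that of weight-balanced search trees [19].

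### 6.2 Analysis

**Lemma 6.1** *If $1\le|S|\le2^i$, then there is a nonempty $T\subseteq A_i$ with $|T|\le2^i$ such that $w\{u(x,T)>r\}\le3\cdot w\{u(x,S)>r\}$ for all $r\ge0$.*

*Proof:* Let $T$ be the set that Lemma 5.2 gives for $S$ and $A_i$. Fix $r$, and let $m=w\{u(x,S)>r\}$. The smallest budget $\mu\ge m$ is at most $2m$. The balls of radius $r$ in $u$ are the cells of some $P_j$, and the at most $2^i$ cells that meet $S$ leave out weight $m$. So the level chosen for $\mu$ is at most $j$, and $w\{u(x,A_i)>r\}\le2m$. Finally, $u(x,T)>r$ implies $u(x,S)>r$ or $u(x,A_i)>r$. ■

**Lemma 6.2** *If $T\subseteq A_i$ and $1\le|T|\le2^i$, then at most $2^i(2\log L+15)$ nodes have a gap of $\Gamma(T)$ inside them.*

*Proof:* Let $\theta>0$. Nodes with mass in $(\theta,2\theta]$ are pairwise disjoint, since mass at least halves from parent to child. If we cap the mass of every gap at $\theta$, each of these nodes still has mass at least $\theta$. The total capped mass is at most

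$$\sum_{h\ge0}2^hL\cdot\min(4^{-h},\theta)\ \le\ 4L\sqrt\theta,$$

because the terms with $2^h\le\theta^{-1/2}$ sum to at most $2L\sqrt\theta$, and so do the others. Hence there are at most $4L/\sqrt\theta$ such nodes. Summing this bound over $\theta,2\theta,4\theta,\dots$ shows that at most $14L/\sqrt\theta$ nodes have mass greater than $\theta$.

Set $\theta=L^24^{-i}$, so that at most $14\cdot2^i$ nodes have mass greater than $\theta$. By Lemma 5.1, each of the fewer than $2^i$ gaps of $\Gamma(T)$ belongs to $\Gamma(A_i)$, and so has mass at least $4^{-i}$. The nodes having a given such gap inside them form a path in the tree. At most $2\log L+1$ of them have mass in $[4^{-i},\theta]$. ■

To prove Theorem 3, fix $f$. For $0\le i\le\lceil\log n\rceil$, take a set attaining $\mathit{opt}_{2^i}(f)$, augment it by Theorem 1, and apply Lemma 6.1 with $i+1$ in place of $i$. This gives a set $T_i\subseteq A_{i+1}$ of size at most $2^{i+1}$. By Equation 7, Lemma 6.1, and Lemma 4.3 with $\lambda=6$,

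$$f(u(\cdot,T_i))\ \le\ 6C\cdot\mathit{opt}_{2^i}(f).$$

Given $k$, let $i=\lceil\log k\rceil$, and split every node that has a gap of $\Gamma(T_0)\cup\dots\cup\Gamma(T_i)$ inside it. This set of nodes is closed under taking parents and grows with $k$, so we obtain nested prunings. By Lemma 6.2, the number of clusters is at most

$$1+\sum_{h=0}^{i}2^{h+1}(2\log L+15)\ \le\ 8k(2\log L+15).$$

Each cluster lies within one interval of $\sigma_{T_i}$, say the one with center $s$. Assign the cluster to its own point $y$ that minimizes $u(y,s)$. For $x$ in the cluster,

$$d(x,y)\ \le\ \max(u(x,s),u(y,s))\ =\ u(x,s)\ =\ u(x,T_i).$$

Since $2^i\ge k$, the cost is at most $6C\cdot\mathit{opt}_k(f)$. This completes the proof of Theorem 3.

## 7 Lower Bounds

### 7.1 Extra Clusters Are Necessary

Our first bound applies to structures more general than leaf orderings. Let $\mathcal T$ be any tree whose vertex set contains $U$. An assignment *uses $q$ pieces of $\mathcal T$* if deleting edges can divide $\mathcal T$ into $q$ components such that the points in each component share a center. Partitions into intervals are the case in which $\mathcal T$ is a path.

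**Theorem 4** *For every integer $a\ge1$, there are a weighted metric space and an integer $p$ with the following property. For every tree $\mathcal T$ and every $0\le\varepsilon\le1/(200a^4)$, there are an index $k$ and an objective $f\in\{\ell_p,\ell_\infty\}$ such that every assignment using at most $(1+\varepsilon)k$ pieces of $\mathcal T$ has cost greater than $a\cdot\mathit{opt}_k(f)$.*

*Proof:* Let $H=10a^2$ and $M=200a^3$. Choose $p$ with $2^p>2M$, and let $b=2(2a)^p$. The points are the pairs $(i,t)$ with $1\le i\le M$ and $1\le t\le H$. We call $i$ the *chain* and $t$ the *position* of the point. The weight of $(i,t)$ is $b^{H-t}$. Its distance to $(i',t')$ is $|t-t'|$ if $i=i'$, and $|t-t'|+2a$ otherwise. Suppose that the conclusion fails for some $\mathcal T$ and $\varepsilon$.

First consider $\ell_\infty$ with $k=5a$. The centers $(1,2a),(1,4a),\dots,(1,H)$ give radius less than $4a$. So there is a set $F$ of fewer than $10a$ edges such that points in the same component of $\mathcal T-F$ are at distance less than $8a^2\le H-1$. In particular, no chain lies in one component. For each chain $i$, let $t_i+1$ be the first position whose point is not in the component of $(i,1)$. The tree path from $(i,t_i+1)$ to any earlier point of chain $i$ contains an edge of $F$. Some value $t<H$ equals $t_i$ for at least $M/H=20a$ chains.

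Now consider $\ell_p$ with $k=Mt$. Call a point *early* if its position is at most $t$, and let $\omega=b^{H-t-1}$. Taking the early points as centers gives

$$\mathit{opt}_k(\ell_p)^p\ \le\ M\omega\sum_{h\ge1}h^pb^{1-h}\ \le\ 2M\omega,$$

since $h\le2^{h-1}$ and $b\ge2^{p+1}$. By assumption, some assignment using at most $(1+\varepsilon)k$ pieces has a cost whose $p$th power is at most

$$2Ma^p\omega\ <\ (2a)^p\omega\ <\ b\omega.$$

It must therefore assign every early point to itself, and every point $(i,t+1)$ to a point of chain $i$. So the $k$ early points lie in distinct pieces, and the points $(i,t+1)$ for different $i$ also lie in distinct pieces.

Take a chain with $t_i=t$. If the piece of $(i,t+1)$ contains an early point, then that point is the center of the piece and belongs to chain $i$. The piece then contains an edge of $F$. This can happen for fewer than $10a$ chains. Hence more than $10a$ pieces contain no early point, and there are more than $k+10a$ pieces in all. But $\varepsilon k\le MH/(200a^4)=10a$, a contradiction. ■

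Thus the factor $C$ in Theorems 1 and 2 must be $\Omega(\varepsilon^{-1/4})$, even for $\delta=1$.

### 7.2 The Double Logarithm Is Necessary

**Theorem 5** *Let $a$, $\beta$, and $m$ be positive integers, and let $k=2m$, $M=12a\beta$, and $Q=2^{8\beta+2}$. There is a metric space with unit weights and $n\le kM^{2Q}$ points that has the following property. For every binary tree with leaf set $U$, there is a top-$t$ objective $f$ such that every assignment that is constant on the clusters of a pruning of size at most $\beta k$ has cost greater than $a\cdot\mathit{opt}_k(f)$.*

*Proof:* The space consists of $m$ copies of one gadget. The gadget has groups $X_0,\dots,X_Q$, where $X_i$ has $s_i=M^{2(Q-i)}$ points. Distinct points of one group are at distance 1. For $i<j$, points of $X_i$ and $X_j$ are at distance $M^j$. Points of different copies are at distance $nM^Q$. This is an ultrametric, and $n\le2mM^{2Q}$.

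For $1\le i\le Q$, let $f_i$ be the top-$(ms_i)$ norm. Place one center in $X_0$ and one in $X_i$ in each copy. The points of $X_0,\dots,X_i$ are then within distance $M^{i-1}$ of a center, so

$$\mathit{opt}_k(f_i)\ \le\ ms_iM^{i-1}+m\sum_{j>i}s_jM^j\ \le\ 3ms_iM^{i-1}.$$

Suppose that some tree has, for every $i$, a pruning of size at most $2\beta m$ with an assignment of $f_i$-cost at most $a\cdot\mathit{opt}_k(f_i)\le ms_iM^i/4$.

Fix $i$. No point is assigned outside its copy, so every cluster lies in one copy. Call a point *far* if it is at distance at least $M^i$ from its center. There are at most $ms_i/4$ far points. Hence at most $m/2$ copies have more than $s_i/2$ far points. Also, at most $m/4$ copies have more than $8\beta$ clusters. Call the remaining copies, at least $m/4$ in number, *$i$-good*.

In an $i$-good copy, at least $s_i/2$ points of $X_i$ are assigned to centers in $X_i$. So some cluster $Z_i$ with center in $X_i$ contains at least $s_i/(16\beta)$ points of $X_i$. This cluster contains at most $s_i/2$ points of $X_0\cup\dots\cup X_{i-1}$, since any such point in it is far.

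By averaging, some copy is $i$-good for at least $Q/4=2^{8\beta}$ values of $i$. Its clusters $Z_i$ are distinct: for $j<i$, the cluster $Z_j$ has at least $M^2s_i/(16\beta)>s_i/2$ points of $X_j$, and $Z_i$ does not.

The nonempty intersections of the tree nodes with this copy form a binary tree. Each $Z_i$ belongs to a pruning of that tree of size at most $8\beta$, and so has depth less than $8\beta$. A binary tree has fewer than $2^{8\beta}$ nodes at such depths, a contradiction. ■

In these instances, $\log\log(n/k)\le8\beta+3+\log\log(12a\beta)$. So any fixed approximation factor requires $\Omega(k\log\log(n/k))$ clusters in the worst case. Since $W=n$, this matches Theorem 3 up to a constant factor whenever $k\le\sqrt n$.

## References

[1] I. Abraham, Y. Bartal, and O. Neiman. Embedding metrics into ultrametrics and graphs into spanning trees with constant average distortion. *SIAM Journal on Computing*, 44:160–192, 2015.

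[2] A. Arutyunova and H. Röglin. The price of hierarchical clustering. In *Proceedings of the 30th Annual European Symposium on Algorithms*, 2022. arXiv:2205.01417.

[3] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *Proceedings of the 37th Annual IEEE Symposium on Foundations of Computer Science*, 1996.

[4] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of the 51st Annual ACM Symposium on Theory of Computing*, 2019. arXiv:1811.05022.

[5] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *Proceedings of the 12th Annual ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[6] V. Chepoi and F. Dragan. A note on distance approximating trees in graphs. *European Journal of Combinatorics*, 21:761–766, 2000.

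[7] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50:455–478, 2008.

[8] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021.

[9] V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, and O. Svensson. Parallel and efficient hierarchical $k$-median clustering. In *Advances in Neural Information Processing Systems*, 2021.

[10] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70:555–569, 2005.

[11] A. Draganov, P. Weber, R. Jørgensen, A. Beer, C. Plant, and I. Assent. Ultrametric cluster hierarchies: I want 'em all! In *Advances in Neural Information Processing Systems*, 2025. arXiv:2502.14018.

[12] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69:485–497, 2004.

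[13] A. H. Frink. Distance functions and the metrization problem. *Bulletin of the American Mathematical Society*, 43:133–142, 1937.

[14] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.

[15] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *Proceedings of the Conference on Foundations of Software Technology and Theoretical Computer Science*, 2008.

[16] J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

[17] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM Journal on Computing*, 36:657–680, 2006.

[18] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, 39:3633–3669, 2010.

[19] K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 5:287–295, 1975.

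[20] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM Journal on Computing*, 32:816–832, 2003.

[21] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *Journal of Computer and System Sciences*, 72:425–443, 2006. Manuscript dated November 2002.

[22] H. Pulyassary and C. Swamy. Adaptive sampling for minimum-norm $k$-clustering. arXiv:2607.12421, 2026.

## A Proof of Lemma 4.3

Let $g_1\ge\dots\ge g_W$ and $h_1\ge\dots\ge h_W$ be the sorted vectors of $g$ and $h$. Put $z'=\lfloor\lambda z\rfloor$ and $q=\lceil\lambda\rceil$. Each position $i$ with $z'<i\le W$ can be written uniquely as $i=z'+q(t-1)+e$, where $t\ge1$ and $1\le e\le q$. Note that $z+t\le i\le W$.

At most $z+t-1$ entries of $h$ exceed $h_{z+t}$. By hypothesis, the number of entries of $g$ that exceed $Ch_{z+t}$ is at most

$$\lfloor\lambda(z+t-1)\rfloor\ \le\ z'+q(t-1)\ <\ i.$$

Hence $g_i\le Ch_{z+t}$. Grouping the positions by $e$ expresses $(0,\dots,0,g_{z'+1},\dots,g_W)$ as a sum of $q$ nonnegative vectors. After a permutation of its coordinates, each of these is at most $C\cdot(0,\dots,0,h_{z+1},\dots,h_W)$ in every coordinate. The lemma follows from the symmetry, monotonicity, and triangle inequality of $f$.

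## B Proof of Lemma 5.3

We have $c_1\ge\dots\ge c_{n-1}>c_n=0$. Put $c=c_{n-1}$. For $i\ge0$, let $k_i$ be the least index with $c_{k_i}\le2^ic$, and stop at the first $i$ with $k_i=1$.

Let $R_{-1}=U$. Obtain $R_i\subseteq R_{i-1}$ by applying Lemma 5.2 to a set attaining $c_{k_i}$ and the set $R_{i-1}$. Then $|R_i|\le k_i$ and

$$f(u(\cdot,R_i))\ \le\ 2^ic+f(u(\cdot,R_{i-1})),$$

so $f(u(\cdot,R_i))\le2^{i+1}c$ by induction.

Number the points so that each $R_i$ is an initial segment, and let $T_k$ consist of the first $k$ points. The bound is trivial for $k=n$. For $k<n$, let $i\ge0$ be least with $c_k\le2^ic$. Then $2^ic\le2c_k$, and $T_k\supseteq R_i$ because $k\ge k_i$. Therefore $f(u(\cdot,T_k))\le2^{i+1}c\le4c_k$.
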